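\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\BK}{\mathbb{K}}
\newcommand{\BS}{\mathbb{S}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\inn}{\mathrm{in}}
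\newcommand{\out}{\mathrm{out}}
\newcommand{\const}{\mathrm{const}}

\begin{document}
\title{The price of $H^2$ regularization for small-amplitude boundary control of gas networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tracking-type boundary control of the isothermal semilinear Euler system on a tree of pipelines is studied. Optimal controls are known to exist when their $H^2$ norm is penalized with a weight $\sigma$ and bounded by a number $\eta$. The resulting increase of the optimal value is estimated for controls of small amplitude, for which the state constraints are inactive. The travel times through the pipes are assumed to be all commensurable with the horizon, or all at least twice as long as it. For targets of class $C^\alpha$, $0<\alpha\leqslant2$, the increase is at most of order $\sigma^{\alpha/(4\alpha+4)}+\eta^{-2\alpha/(3\alpha+4)}$. If some exit pipe has friction and a nonconstant steady pressure, and the box of admissible states is wide enough, both exponents are sharp. There is then a $C^\infty$ target for which the order is exactly $\sigma^{1/6}+\eta^{-2/5}$, the optimal controls chatter in the limit, and the unregularized problem has no solution.
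\end{abstract}
\noindent{\bf Keywords:} optimal boundary control, gas networks, semilinear Euler system, Tikhonov regularization, chattering, scaling laws, nonexistence

\section{Introduction}

This paper concerns the effect of control regularization on the optimal operation of a gas network. To fix ideas, consider first one pipe $(0,L)$. In units in which the speed of sound is one, the pressure $p$ and the flux $q$ obey
\begin{equation}\label{euler}
p_t+q_x=0,\qquad q_t+p_x+\gamma p=-\beta\,\frac{q|q|}{p},
\end{equation}
where $\gamma\in\BR$ accounts for the slope and $\beta\geqslant0$ for friction. The gas starts in a steady state $\bv_\re=(p_\re,q_\re)$, and a control $\Phi$ is added to the inlet pressure and the outlet flux. Let $\BS(\Phi)=(p,q)$ be the resulting state. Bongarti and Hinterm\"uller \cite{BH} studied this system on a tree of pipes, together with the problem
\begin{equation}\tag{$P_{\sigma,\eta}$}\label{P}
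\begin{aligned}
&\text{minimize}&&\tfrac12\|\BS(\Phi)-\bv_d\|_{L^2}^2+\tfrac\sigma2\|\Phi\|_{H^2(0,T)}^2\\
&\text{subject to}&&\Phi(0)=0,\quad\|\Phi\|_{H^2(0,T)}\leqslant\eta,\quad\|\Phi\|_\infty\leqslant\kappa,\quad\BS(\Phi)\in\BK\ \text{pointwise},
\end{aligned}
\end{equation}
where $\bv_d$ is a target and $\BK$ is a box. For short horizons they obtained optimal controls and first-order conditions.

The compactness in their existence proof comes from the $H^2$ norm. While $\kappa$ and $\BK$ express operating limits, $\sigma$ and $\eta$ are largely a choice of the modeler. We therefore ask how much this choice costs, and what becomes of the optimal controls as $\sigma\to0$ and $\eta\to\infty$.

Without friction the problem is convex, and it has a measurable solution also for $\sigma=0$, $\eta=\infty$. One might expect the same with friction, because the tracking term is strictly convex in the state and so charges every oscillation. However, an oscillating flux also raises the mean pressure loss. It acts as a throttle, which a passive network does not otherwise possess. We show that this gain can outweigh the charge.

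The question appears not to have been treated in the subsequent work on gas networks, which includes Nash games for linear models \cite{BH2} and the turnpike property \cite{GHSZ}. For semilinear elliptic problems, rates for a vanishing $L^2$ penalty are known under second-order and source-type conditions at a minimizer of the limit problem \cite{PW}. For ordinary differential equations, Caponigro, Ghezzi, Piccoli and Tr\'elat \cite{CGPT} estimated the cost of a total variation penalty. They assume convex velocity sets, local controllability, and a rate of accumulation of the optimal switching times. In our setting the limit problem may have no minimizer on which to impose such hypotheses.

Our upper bound passes through piecewise constant controls. Approximations of higher than first order were obtained for certain control-affine ordinary differential equations in \cite{KV,V}. For semilinear hyperbolic systems, Hante \cite{H} bounded the relaxation gap of mixed-integer problems in terms of the integrated difference of two controls. Estimates that are linear in this difference give first order, and we need second order. The model for our lower bounds is the singularly perturbed double-well functional studied by M\"uller \cite{M}.

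Our contributions concern small $\kappa$, for which the constraint $\BK$ is inactive, and travel times that are commensurable with $T$ or at least $2T$. They are the following.
\begin{itemize}
\item[(i)] For every target of class $C^\alpha$, $0<\alpha\leqslant2$, regularization raises the optimal value by at most a multiple of $\sigma^{\alpha/(4\alpha+4)}+\eta^{-2\alpha/(3\alpha+4)}$. Nothing is assumed about the optimal controls.
\item[(ii)] If an exit pipe has friction and a nonconstant steady pressure, and $\BK$ is wide enough, these exponents are sharp and do not improve beyond $\alpha=2$. For a suitable smooth target the limit problem has no solution, and for $\eta=\infty$ the optimal controls change sign at least $c\,\sigma^{-1/12}$ times as $\sigma\to0$.
\end{itemize}

Section \ref{sec:system} describes the network system, and Section \ref{sec:main} states and discusses the results. The remaining sections contain the proofs. Section \ref{sec:exp} provides a second-order expansion that is valid for rapidly oscillating controls. It is used for (i) in Section \ref{sec:upper} and for (ii) in Section \ref{sec:lower}.

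\section{The state system on a tree of pipelines}\label{sec:system}

As in \cite{BH}, the network is a directed tree of $m$ pipes with lengths $L_k$, diameters $D_k$ and coefficients $\beta_k\geqslant0$, $\gamma_k\in\BR$. System \eqref{euler} holds on each pipe. At interior vertices the pressure is continuous and the fluxes $D_k^2q^k$ balance. A boundary vertex is an \emph{entry} if its pipe starts there, and an \emph{exit} otherwise. The steady state satisfies the vertex conditions, and $p_\re>0$, $q_\re>0$ on every closed pipe. We prescribe $p=p_\re+\Phi_v$ at each entry $v$ and $q=q_\re+\Phi_v$ at each exit $v$, with $|\Phi_v|\leqslant\kappa$. A \emph{box} $\BK$ assigns to each pipe a compact rectangle in $(0,\infty)\times\BR$ whose interior contains the values of $\bv_\re$. The tracking term is
\[
J_0(\Phi)=\frac12\sum_{k=1}^mD_k^2\int_0^T\!\!\int_0^{L_k}|\BS(\Phi)-\bv_d|^2\,dx\,dt.
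\]

Write $p=p_\re+\kappa\pi$, $q=q_\re+\kappa\chi$, $M=q_\re/p_\re$ and $\Xi=\chi-M\pi$. As long as $p,q>0$, system \eqref{euler} is equivalent to
\begin{equation}\label{dev}
\pi_t+\chi_x=0,\qquad \chi_t+\pi_x+(\gamma-\beta M^2)\pi+2\beta M\chi=-\kappa\beta\,\Xi^2/p .
\end{equation}
Let $b$ run over the pipes with both orientations, and let $\bar b$ be the reverse of $b$. Denote by $y\in[0,L_b]$ the distance from the origin of $b$. Put $z_b=(\pi+\chi)/2$ if $b$ has the original orientation, and $z_b=(\pi-\chi)/2$ otherwise. Finally, write $\Phi_v=\kappa\theta_v$ at entries and $\Phi_v=-\kappa\theta_v$ at exits. Then
\begin{equation}\label{sys}
(\partial_t+\partial_y)z_b=g_b(y,z_b,z_{\bar b}),\qquad z^\out(t)=Sz^\inn(t)+E\theta(t),\qquad z|_{t=0}=0.
\end{equation}
Here $z^\out=(z_b|_{y=0})_b$ and $z^\inn=(z_b|_{y=L_b})_b$, the matrices $S,E$ are constant, and $z_{\bar b}$ is always evaluated at the same physical point as $z_b$. At an exit the boundary condition reads $z^\out=z^\inn+\theta_v$.

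\begin{definition}\label{def:sys}
A {\bf transport system} is a system \eqref{sys}, possibly with vector-valued $z_b$, in which each $g_b$ is smooth and is the sum of a linear and a compactly supported function of $(z_b,z_{\bar b})$. A {\bf control} is a Borel function $\theta$ on $(0,T)$ with components in $[-1,1]$. A {\bf cost} is a functional
\[
\cJ(\theta)=\sum_b\int_0^T\!\!\int_0^{L_b}\ell_b(t,y,z_b,z_{\bar b})\,dy\,dt
\]
such that $\ell_b$ and all its derivatives with respect to $(z_b,z_{\bar b})$ are of class $C^2$.
\end{definition}

{\bf Notation.} We write $f\lesssim g$ or $f=O(g)$ if $|f|\leqslant Cg$, and $f\asymp g$ if $f\lesssim g\lesssim f$. Constants never depend on $\sigma$, $\eta$ or the control. In statements about transport systems and costs, they depend only on the lengths, $T$, $S$, $E$, and bounds for $g_b$, $\ell_b$ and their derivatives.

\begin{lemma}\label{lem:wp}
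For each control, a transport system has a unique bounded solution along characteristics, and $\|z\|_\infty\lesssim1$. Every cost satisfies
\begin{equation}\label{L1}
|\cJ(\theta)-\cJ(\tilde\theta)|\lesssim\int_0^T(T-t)\,|\theta-\tilde\theta|\,dt .
\end{equation}
\end{lemma}
\begin{proof}
Since $g_b$ is globally Lipschitz in $z$, Picard iteration applies on time steps of a fixed length below $\min L_k$. For large $\lambda$, the quantity $n(t)=\sum_b\int e^{\lambda y}|z_b-\tilde z_b|\,dy$ satisfies $n'\leqslant Cn+C|\theta-\tilde\theta|$, because the boundary terms at $y=L_b$ absorb those containing $S$. Hence $n(t)\lesssim\int_0^t|\theta-\tilde\theta|$, which gives \eqref{L1}.
\end{proof}

For the gas system we cut off the right-hand side of \eqref{dev} where $|z|$ exceeds the bound for $\kappa=0$ by more than one. If $\kappa$ is small, the cutoff is never reached and $|\BS(\Phi)-\bv_\re|\lesssim\kappa$. We thus obtain a transport system with bounds uniform in $\kappa$, and all states lie in a given box once $\kappa$ is small. If $\Phi\in H^2$ and $\Phi(0)=0$, comparison with time translates shows that the state is Lipschitz in time. By the linear theory in \cite[Section 4.1]{BH} it is then the classical solution considered there. We regard $J_0$ as a function of $\Phi$ or of $\theta$, as convenient.

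\section{Main results and discussion}\label{sec:main}

For $\sigma\in[0,1]$ and $\eta\in[1,\infty]$ let $V(\sigma,\eta)$ be the optimal value of \eqref{P}. By \eqref{L1} and the direct method, it is attained if $\sigma>0$ or $\eta<\infty$. By density, $V_0=V(0,\infty)$ is the infimum of $J_0$ over all measurable controls. We call
\[
\Pi(\sigma,\eta;\bv_d)=V(\sigma,\eta)-V_0
\]
the \emph{price of regularization}, and compare it with
\[
\rho_\alpha=\rho_\alpha(\sigma,\eta)=\sigma^{\frac{\alpha}{4\alpha+4}}+\eta^{-\frac{2\alpha}{3\alpha+4}}.
\]

\begin{assumption}\label{ass:time}
Either $L_1,\dots,L_m$ and $T$ are commensurable, or $2T\leqslant\min_kL_k$.
\end{assumption}

The first alternative allows arbitrarily long horizons with any number of reflections. The second allows arbitrary lengths on short horizons.

\begin{theorem}[\bf Upper bound]\label{thm:upper}
Let Assumption \ref{ass:time} hold and let $\BK$ be a box. There is $\kappa_0>0$ with the following property. For $0<\kappa\leqslant\kappa_0$, $0<\alpha\leqslant2$ and $B>0$ there is $C$ such that
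\[
\Pi(\sigma,\eta;\bv_d)\leqslant C\rho_\alpha(\sigma,\eta)
\]
for all $\sigma\in[0,1]$, $\eta\in[1,\infty]$ and all targets with $\|\bv_d\|_{C^\alpha}\leqslant B$ on each $[0,T]\times[0,L_k]$.
\end{theorem}

The lower bounds require friction in only one pipe.

\begin{assumption}\label{ass:fric}
There is an exit $v_*$ on whose pipe $\beta>0$ and $p_\re$ is not constant.
\end{assumption}

\begin{theorem}[\bf Chattering for a smooth target]\label{thm:smooth}
Let Assumptions \ref{ass:time} and \ref{ass:fric} hold. There are a box $\BK$, an interval $I\subset[0,T]$ and $\kappa_0>0$ such that, for every $0<\kappa\leqslant\kappa_0$, some $C^\infty$ target with values in the interior of $\BK$ has the following properties.
\begin{itemize}
\item[\bf(i)] No measurable control attains $V_0$.
\item[\bf(ii)] $\Pi(\sigma,\eta;\bv_d)\asymp\rho_2=\sigma^{1/6}+\eta^{-2/5}$ for $\sigma\in[0,1]$, $\eta\in[1,\infty]$.
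\item[\bf(iii)] If $\rho_2>0$ is small and $\Phi$ solves \eqref{P}, then $\int_I(\kappa^2-\Phi_{v_*}^2)\,dt\lesssim\rho_2$, and $\Phi_{v_*}$ changes sign at least $c\rho_2^{-1/2}$ times in $I$, where $c>0$ is independent of $\sigma$ and $\eta$.
\end{itemize}
\end{theorem}

\begin{theorem}[\bf Sharpness for H\"older targets]\label{thm:holder}
In the setting of Theorem \ref{thm:smooth}, fix $0<\kappa\leqslant\kappa_0$ and $0<\alpha<2$. There are $B,c>0$ such that for each $\sigma\in[0,1]$ and $\eta\in[1,\infty]$ some target with values in the interior of $\BK$ satisfies $\|\bv_d\|_{C^\alpha}\leqslant B$ and $\Pi(\sigma,\eta;\bv_d)\geqslant c\rho_\alpha(\sigma,\eta)$.
\end{theorem}

Both theorems remain true for every wider box, since the state constraints are inactive. In their setting, the worst-case price over a large ball of $C^\alpha$ is therefore of exact order $\rho_{\min\{\alpha,2\}}$ for every $\alpha>0$. For Lipschitz targets the order is $\sigma^{1/8}+\eta^{-2/7}$.

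The exponents have a simple interpretation. A control with $n$ switches of duration $w$ loses $n^{-\alpha}$ by switching only finitely often and $nw$ by spending time between the bounds. Its squared $H^2$ norm is of order $nw^{-3}$. Optimizing over $n$ and $w$ gives $\rho_\alpha$.

Two points make this calculation hard to justify. For the upper bound we must thin out an unknown, arbitrarily rough control with an error of second order, although its echoes cross and interact throughout the network. For the lower bound we must produce a double-well problem, and estimate it globally, by choosing nothing but the target of a quadratic functional.

\begin{remark}
The target in Theorem \ref{thm:smooth} is specially constructed, and its distance from $\bv_\re$ does not tend to zero with $\kappa$. We do not claim that chattering is typical. Active state constraints, and long horizons with incommensurable travel times, are not covered by our results.
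\end{remark}

\section{A second-order expansion for oscillating controls}\label{sec:exp}

If $2T\leqslant\min L_k$, the state equals $\bv_\re$ at distance greater than $T$ from the boundary. We may then replace the network by disjoint pipes of length $2T$, one for each boundary vertex, with uncontrolled far ends. This changes $J_0$ by a constant. From now on we can therefore assume
\[
L_1,\dots,L_m,T\in2\tau\BZ\qquad\text{for some }\tau>0 .
\]
In this section we fix a transport system and a cost. Constants may also depend on $\tau$.

\subsection{Mixed controls}

On the pipe $b$ use the coordinates $s=t-y$ and $r=t+y$, which range over
\[
\Omega_b=\{0\leqslant r-s\leqslant2L_b,\ 0\leqslant r+s\leqslant2T\}.
\]
The same point has coordinates $(r-L_b,s+L_b)$ in $\Omega_{\bar b}$. A \emph{ray} is a segment $s=\const$ of some $\Omega_b$. It starts at $r=|s|$, and at both of its ends $r\equiv\pm s\pmod{2\tau}$. The lines $s\in\tau\BZ$ and $r\in\tau\BZ$ divide $\Omega_b$ into \emph{cells}.

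For $s\in(0,\tau)$ let $\xi(s)$ list the values of $\theta$ at all times $t\in(0,T)$ with $t\equiv\pm s\pmod{2\tau}$. This identifies controls with functions $\xi:(0,\tau)\to\cC=[-1,1]^d$ for some $d$. For $\phi\in\cC$, let $\theta^\phi$ be the control with $\xi\equiv\phi$.

A \emph{mixed control} is a finite sum $\mu_s=\sum_ic_i(s)\delta_{\phi_i}$ with $\phi_i\in\cC$ and piecewise smooth $c_i\geqslant0$ on $[0,\tau]$. We require that the mass $|\mu_s|$ be bounded away from zero and that $\int_0^\tau|\mu_s|\,ds=\tau$. Extend $\mu$ to an even, $2\tau$-periodic function, and put
\[
\psi(s)=\int_0^s|\mu_{s'}|\,ds',\qquad t^\mu=\tfrac12(\psi(r)+\psi(s)),\qquad y^\mu=\tfrac12(\psi(r)-\psi(s)).
\]
The function $\psi$ is odd and commutes with translation by $2\tau$. Hence $(s,r)\mapsto(\psi(s),\psi(r))$ preserves $\Omega_b$, its cells, and the form of the vertex conditions. This is the reason for Assumption \ref{ass:time}.

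The state $Z_b(s,r,\phi)$ of $\mu$ is defined, by Picard iteration as before, through
\begin{equation}\label{Z}
\begin{gathered}
\partial_rZ_b(\phi)=\frac12\int g_b\big(y^\mu,Z_b(\phi),Z_{\bar b}(\phi')\big)\,\mu_r(d\phi'),\\
Z^\out(\phi)=SZ^\inn(\phi)+E\theta^\phi,\qquad Z|_{t=0}=0.
\end{gathered}
\end{equation}
Its cost is
\[
\cJ(\mu)=\frac12\sum_b\int_{\Omega_b}\iint\ell_b\big(t^\mu,y^\mu,Z_b(\phi),Z_{\bar b}(\phi')\big)\,\mu_s(d\phi)\,\mu_r(d\phi')\,ds\,dr .
\]
The change of variables above shows that
\begin{equation}\label{repar}
\cJ(c\,\delta_\xi)=\cJ(\xi\circ\psi^{-1})
\end{equation}
for every mixed control of the form $c(s)\delta_{\xi(s)}$. For $|\mu_s|=1$ we recover relaxed controls in the sense of \cite{W}. The product structure of \eqref{Z} is that of the kinetic equations for oscillations in two-speed systems \cite{MPT}.

We need two further fields. Put $\cH_b=\ell_b+A_b(\phi)\cdot g_b$, with $\phi$ and $\phi'$ exchanged in $\cH_{\bar b}$, and define the adjoint state $A$ by the linear system
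\begin{equation}\label{A}
-\partial_rA_b(\phi)=\frac12\int\partial_{Z_b}(\cH_b+\cH_{\bar b})\,\mu_r(d\phi'),\qquad A^\inn=S^\top A^\out,\qquad A|_{t=T}=0 .
\end{equation}
Next, when $s$ varies in \eqref{Z}, the function $Z_{\bar b}$ moves along its own ray. Thus \eqref{Z} is an ordinary differential equation in $r$ that depends differentiably on $s$, apart from finitely many values of $s$. Differentiation gives
\begin{equation}\label{dsZ}
\partial_sZ_b(\phi)=\int U_b(\phi,\phi'')\,\mu_s(d\phi''),
\end{equation}
where, with $G_b(\phi,\phi'')=\frac12g_b(y^\mu,Z_b(\phi),Z_{\bar b}(\phi''))$,
\begin{equation}\label{U}
\begin{gathered}
\partial_rU_b=\frac12\int\Big(\partial_{z_b}g_b\,U_b+\partial_{z_{\bar b}}g_b\,G_{\bar b}(\phi',\phi'')-\tfrac12\partial_yg_b\Big)\mu_r(d\phi'),\\
(U+G)^\out=S(U+G)^\inn,\qquad (U-G)|_{t=0}=0 .
\end{gathered}
\end{equation}

\subsection{Stability estimates}

Embed $\cC$ in a larger torus. Let $e_1=1,e_2,\dots$ be its real trigonometric basis, ordered by frequency and normalized by $\|e_j\|_\infty=1$. Put $\be(\phi)=(j^{-4}e_j(\phi))_j\in\ell^2$. By means of a fixed linear extension operator, each smooth function $f$ on $\cC$ is written as $f(\phi)=\langle\hat f,\be(\phi)\rangle$ with $|\hat f|_{\ell^2}\lesssim\|f\|_{C^{5d}}$. Applying this in both variables identifies smooth functions on $\cC^2$ with bounded operators on $\ell^2$. We omit the hats.

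For two mixed controls $\mu,\tilde\mu$ set
\begin{equation}\label{Y}
Y(s)=\int_0^s\!\!\int\be\,d(\tilde\mu_{s'}-\mu_{s'})\,ds',\qquad N^2=|Y(\tau)|^2+\int_0^\tau|Y|^2\,(|\mu_s|+|\tilde\mu_s|)\,ds,
\end{equation}
where $0\leqslant s\leqslant\tau$. Extend $Y$ evenly and $2\tau$-periodically.

\begin{definition}
A field $\cF^\mu(s,r,\phi,\phi',\dots)$ is {\bf regular} if it and each of its derivatives in $\phi,\phi',\dots$ have the following properties, with constants independent of the mixed controls:
\begin{itemize}
\item[\bf(a)] it is bounded;
\item[\bf(b)] on each cell it is a Lipschitz function of $(\psi(s),\psi(r))$;
\item[\bf(c)] $|\cF^{\tilde\mu}-\cF^\mu|\lesssim|Y(s)|+|Y(r)|+N$.
\end{itemize}
\end{definition}

The fields $t^\mu$ and $y^\mu$ are regular, since $\tilde\psi-\psi=\pm Y_1$. Substituting regular fields into $g_b$, $\ell_b$ or their first derivatives gives regular fields. If $\cF$ satisfies (a) and (b), integration by parts on each cell yields
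\begin{equation}\label{ibp}
\Big|\int_{|s|}^r\int\cF^\mu(s,r',\phi')\,(\tilde\mu_{r'}-\mu_{r'})(d\phi')\,dr'\Big|\lesssim|Y(s)|+|Y(r)|+N .
\end{equation}
Indeed, the inner integral is $\pm\langle\cF^\mu,\dot Y(r')\rangle$, and on $\tau\BZ$ the function $Y$ equals $0$ or $Y(\tau)$. Consequently, the integral of a regular field against $\mu_r\,dr$ over a whole ray is a regular function of $s$ alone, with the bound $|Y(s)|+N$ in (c). The same holds for its values at the ends of the ray.

\begin{lemma}\label{lem:gron}
Let $f\geqslant0$ be even and $2\tau$-periodic with $\|f\|_{L^2(0,\tau)}\leqslant N$, and put $\Gamma=f(s)+f(r)+N$. Suppose that bounded functions $\delta_b\geqslant0$ satisfy $\delta\lesssim\Gamma$ at $t=0$, $\delta^\out\lesssim|\delta^\inn|+\Gamma$, and
\[
\delta_b(s,r)\lesssim\delta_b(s,|s|)+\int_{|s|}^r(\delta_b+\delta_{\bar b})\,dr'+\Gamma(s,r).
\]
Then $\delta_b\lesssim\Gamma$.
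\end{lemma}
\begin{proof}
We may assume $N>0$. For $\lambda\geqslant1$ let $X=\sup e^{-\lambda t}\delta_b/\Gamma$. By the Cauchy--Schwarz inequality, the integral is $O(\lambda^{-1/2}Xe^{\lambda t}\Gamma)$. Moreover $\Gamma(s,|s|)\leqslant2\Gamma(s,r)$, and $\Gamma$ has the same value on all rays that meet at a vertex. A ray arriving at a vertex started either at $t=0$ or at least $2\tau$ earlier. Hence
\[
\delta^\inn\lesssim e^{\lambda t}\,\Gamma\,\big(1+e^{-2\lambda\tau}X+\lambda^{-1/2}X\big).
\]
This bound passes to $\delta^\out$ and then to every point. For large $\lambda$ we obtain $X\leqslant C+X/2$.
\end{proof}

\begin{lemma}\label{lem:reg}
The fields $Z$, $A$ and $U$ are regular. If $\ell_b$ is smooth and the weights of $\mu$ are smooth on $[0,\tau]$, then $Z$ and $A$ are smooth on each cell up to its boundary.
\end{lemma}
\begin{proof}
We verify (a), (b) and (c) in turn. For each property we treat $Z$, $A$, $U$ in this order, and use induction on the number of derivatives in $\phi,\phi''$. Time is reversed for $A$. At every stage the right-hand side is Lipschitz in the unknown and the vertex conditions are affine. The coefficients and inhomogeneous terms are built from fields already treated.

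For (a) and (b), change variables so that $|\mu_s|=1$. Lemma \ref{lem:gron} with $f=0$, $N=1$ gives (a). The equations then give Lipschitz continuity along rays. In particular, the fields of the pipe $\bar b$ are Lipschitz in $s$ on $\Omega_b$. Now compare two rays $s,s'$ in the same interval of $\BR\setminus\tau\BZ$. On their common range of $r$ the right-hand sides, as functions of the unknown, differ by $O(|s-s'|)$. The ranges themselves differ by a set of length $O(|s-s'|)$. Gr\"onwall's inequality and induction over the boundedly many preceding vertex passages prove (b).

For (c), change variables so that $|\mu_s|+|\tilde\mu_s|=2$. This leaves $N$ unchanged. Subtract the two integrated equations, and estimate the term containing $\tilde\mu-\mu$ by \eqref{ibp}. The supremum of the difference over $\phi,\phi''$ then satisfies the hypotheses of Lemma \ref{lem:gron} with $f=|Y|$.

In the smooth case, suppose that $Z$ is $C^k$ on the cells. By \eqref{Z}, so is $\partial_rZ$. The equations \eqref{U} have $C^k$ coefficients, so $U$ and $\partial_sZ$ are $C^k$ as well. Thus $Z$ is $C^{k+1}$. The same argument applies to $A$ after differentiating \eqref{A} in $s$.
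\end{proof}

\subsection{The expansion}

The next result extends Goh's transformation \cite{G} to the network. Its remainder involves $Y$ but not $\dot Y$.

\begin{proposition}\label{prop:exp}
Let $\mu$ be a mixed control with $|\mu_s|=1$. There are $H:[0,\tau]\to\ell^2$ and $K:[0,\tau]\to\cL(\ell^2)$, bounded and Lipschitz uniformly in $\mu$, such that for every mixed control $\tilde\mu$
\begin{equation}\label{exp}
\cJ(\tilde\mu)-\cJ(\mu)=\int_0^\tau\langle H,\dot Y\rangle\,ds+\frac12\int_0^\tau\langle KY,\dot Y\rangle\,ds+O(N^2).
\end{equation}
If $\ell_b$ and the weights of $\mu$ are smooth, then $s\mapsto\langle H(s),\be(\phi)\rangle$ is smooth for each $\phi$.
\end{proposition}
\begin{proof}
First let $\mu$ be any mixed control. Consider a variation $\nu$, which induces the variation $\delta\psi(s)=\int_0^s\nu_{s'}(\cC)\,ds'$ of $\psi$ and corresponding variations $\delta t$, $\delta y$ of $t^\mu,y^\mu$. Test the linearization of \eqref{Z} with $A_b(\phi)\mu_s(d\phi)$. The vertex terms cancel by \eqref{A} and the periodicity of $\mu$, and we obtain
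\[
\cJ'(\mu)\nu=\frac12\sum_b\int_{\Omega_b}\iint\Big[\ell_b\,d\nu_s\,d\mu_r+\cH_b\,d\mu_s\,d\nu_r+(\partial_t\cH_b\,\delta t+\partial_y\cH_b\,\delta y)\,d\mu_s\,d\mu_r\Big]ds\,dr .
\]
Here $\partial_t,\partial_y$ act on the explicit arguments of $\ell_b$ and $g_b$. Folding the variables back to $[0,\tau]$ gives
\[
\cJ'(\mu)\nu=\int_0^\tau\!\!\int H^\mu(s,\phi)\,\nu_s(d\phi)\,ds,\qquad H^\mu(s,\phi)=H_1(s,\phi)+\int_s^\tau\!\!\int H_2(s',\phi')\,\mu_{s'}(d\phi')\,ds'.
\]
The function $H_1$ is a finite sum of integrals of $\ell_b$ or $\cH_b$ over the rays of $b$ or $\bar b$ with labels congruent to $\pm s$. The function $H_2$ is a similar combination of integrals of $\partial_t\cH_b$ and $\partial_y\cH_b$. Both are regular.

Differentiate $H_1$ by Leibniz' rule. By \eqref{Z}, \eqref{A} and \eqref{dsZ}, the derivative of each integrand is the integral of a regular field against $\mu_s$. The endpoint terms have the same form, because $\mu_r=\mu_s$ at the ends of a ray. Therefore
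\[
\dot H^\mu(s)=K^\mu(s)\int\be\,d\mu_s
\]
with a regular $K^\mu$. Moreover $|H^{\tilde\mu}(\tau)-H^\mu(\tau)|\lesssim N$.

Now let $|\mu_s|=1$, and put $H=H^\mu$, $K=K^\mu$ and $\mu^\lambda=\mu+\lambda(\tilde\mu-\mu)$ for $0\leqslant\lambda\leqslant1$. The function $w=H^{\mu^\lambda}-H-\lambda KY$ satisfies $|w(\tau)|\lesssim N$ and
\[
\dot w=(K^{\mu^\lambda}-K)\int\be\,d\mu^\lambda_s-\lambda\dot KY=O\big((|Y|+N)(1+|\tilde\mu_s|)\big).
\]
Integration by parts gives $\int_0^\tau\langle w,\dot Y\rangle=O(N^2)$. Inserting this into
\[
\cJ(\tilde\mu)-\cJ(\mu)=\int_0^1\!\!\int_0^\tau\langle H^{\mu^\lambda},\dot Y\rangle\,ds\,d\lambda
\]
proves \eqref{exp}. The last assertion follows from Lemma \ref{lem:reg}.
\end{proof}

\section{The upper bound}\label{sec:upper}

\subsection{Approximation by step controls}

\begin{proposition}\label{prop:step}
For every cost and every $h\in(0,1]$ there is a piecewise constant control $\theta$ with $O(1/h)$ jumps such that $\cJ(\theta)-\inf\cJ\lesssim h^2$.
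\end{proposition}

By \eqref{L1}, the cost has a minimizer $\xi$ among the step functions $(0,\tau)\to\cC$ with at most $n_0$ pieces. Choose $n_0$ so large that $\cJ(\xi)\leqslant\inf\cJ+h^2$. No constant below depends on $n_0$. We shall delete most pieces of $\xi$ and stretch the others. For a real step function $a$ on $(0,\tau)$ put
\[
Y^a(s)=\int_0^sa\,\be(\xi)\,ds',\qquad Q(a)=\int_0^\tau\langle KY^a,\dot Y^a\rangle\,ds,
\]
where $H$ and $K$ belong to $\mu=\delta_\xi$.

Suppose that $\int a=0$ and that $|\varepsilon|$ is small. By \eqref{repar}, the mixed control $(1+\varepsilon a)\delta_\xi$ has the cost of a step function with at most $n_0$ pieces. Minimality and \eqref{exp} give
\begin{equation}\label{nec}
\int_0^\tau\langle H,\dot Y^a\rangle\,ds=0,\qquad Q(a)\geqslant-C\big(\|Y^a\|_{L^2}^2+|Y^a(\tau)|^2\big).
\end{equation}
The inequality remains true, with a larger $C$, if $\int a\neq0$. To see this, subtract $\delta^{-1}\int a$ from $a$ on $(\tau-\delta,\tau)$ and let $\delta\to0$. Since $\int a=Y_1^a(\tau)$, both sides change by $O(|Y^a(\tau)|^2)$.

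We now turn this lower bound into an upper bound. The tool is a quadratic value function of bounded variation, a device from singular linear-quadratic control \cite{CA}.

\begin{lemma}\label{lem:ric}
For every step function $a$, we have $|Q(a)|\lesssim\big(\sum_j\|Y_j^a\|_\infty\big)^2$.
\end{lemma}
\begin{proof}
For $s\in[0,\tau]$ and $X\in\ell^2$ define
\[
P_s(X)=\inf_a\Big\{\int_s^\tau\big(\langle KY,\dot Y\rangle+\lambda|Y|^2\big)\,ds'+\lambda|Y(\tau)|^2\Big\},\qquad Y=X+Y^a,
\]
where $a$ ranges over the step functions vanishing on $(0,s)$. The choice $a=0$ gives $P_s(X)\leqslant C|X|^2$. Since $K$ is Lipschitz,
\[
\int_s^\tau\langle KX,\dot Y^a\rangle\,ds'=O\big(|X|(\|Y^a\|_{L^2}+|Y^a(\tau)|)\big).
\]
Together with \eqref{nec}, this gives $P_s(X)\geqslant-C|X|^2$ for a sufficiently large fixed $\lambda$. A finite partial infimum of a quadratic form is a quadratic form. Hence $P_s(X)=\langle P_sX,X\rangle$ with uniformly bounded self-adjoint operators $P_s$.

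Taking $a=0$ on $(s,s')$ shows that $P_s+\lambda s\,\mathrm{Id}$ is nondecreasing in $s$. By polarization, all matrix entries $P^{ij}_s$ have total variation $O(1)$. In particular, $P_s$ is weakly continuous outside a countable set.

Let $s<\tau$ be a point of continuity of $P$ and $\xi$, and write $\be=\be(\xi(s))$. Take $a=\varepsilon/(s'-s)$ on $(s,s')$ and let $s'\downarrow s$. This gives
\[
P_s(X)\leqslant\varepsilon\langle K(s)X,\be\rangle+\tfrac{\varepsilon^2}2\langle K(s)\be,\be\rangle+P_s(X+\varepsilon\be)\qquad\text{for all }\varepsilon\in\BR .
\]
Thus $\langle K(s)X,\be\rangle=-2\langle P_sX,\be\rangle$ for all $X$. It follows that
\[
Q(a)=-2\int_0^\tau\langle P_sY^a,\dot Y^a\rangle\,ds=-\sum_{i,j}\int_0^\tau P_s^{ij}\,(Y_i^aY_j^a)'\,ds .
\]
The sum converges absolutely because $|\dot Y_j^a|\leqslant j^{-4}|a|$. Integration by parts bounds its terms by $C\|Y_i^a\|_\infty\|Y_j^a\|_\infty$.
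\end{proof}

The next lemma is a multiscale form of the vertex argument used in discrepancy theory \cite{BG}.

\begin{lemma}\label{lem:thin}
For each integer $n\geqslant1$ there is a step function $c\geqslant0$ with $\int_0^\tau c=\tau$ and $\sum_j\|Y_j^{c-1}\|_\infty\lesssim1/n$, which is supported on at most $2n$ intervals on each of which $\xi$ is constant.
\end{lemma}
\begin{proof}
Divide $(0,\tau)$ into $n$ equal intervals, and refine the pieces of $\xi$ accordingly. For each $j$, form from the left $\lfloor n/j^2\rfloor$ consecutive blocks of $j^2$ intervals. Consider the functions $c\geqslant0$ that are constant on the pieces and satisfy $\int(c-1)e_j(\xi)=0$ on each block associated with $j$, for all $j$. These are at most $\sum_jn/j^2\leqslant2n$ linear equations. They define a polytope that contains $c=1$ and is compact because $e_1=1$. A vertex $c$ of it is nonzero on at most $2n$ pieces.

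On each of the $n$ intervals we have $\int|c-1|\leqslant2\tau/n$. Complete blocks contribute nothing to $Y_j^{c-1}(s)$, and at most $j^2$ intervals remain. Hence $|Y_j^{c-1}|\leqslant2\tau j^{-2}/n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:step}]
Take $c$ from Lemma \ref{lem:thin} with $n=\lceil1/h\rceil$, and let $a=(1-\delta)(c-1)$ with $0<\delta<1$. Apply \eqref{exp} to $\tilde\mu=(1+a)\delta_\xi$. The first term vanishes by \eqref{nec}, and the second is $O(h^2)$ by Lemma \ref{lem:ric}. Also $N\lesssim h$, because $\int(1+a)=\tau$. As $\delta\to0$, the step functions in \eqref{repar} converge in $L^1$ to one with at most $2n$ pieces. By \eqref{L1}, its cost is at most $\cJ(\xi)+Ch^2$.
\end{proof}

\subsection{Smoothing}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Choose $\kappa_0$ as in Section \ref{sec:system}, so that all states lie in $\BK$. Up to a constant,
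\[
J_0=\kappa^2\sum_bD_b^2\iint(z_b^2-2d_bz_b)\,dy\,dt,\qquad\|d_b\|_{C^\alpha}\lesssim1 .
\]
For $h\in(0,1]$, mollification gives $d^h$ with $\|d-d^h\|_\infty\lesssim h^\alpha$ and $\|d^h\|_{C^2}\lesssim h^{\alpha-2}$. Replace $d$ by $d^h$ and multiply by $h^{2-\alpha}$. The resulting cost has bounds independent of $h$. Proposition \ref{prop:step} therefore provides a step control $\theta$ with $O(1/h)$ jumps and $J_0(\theta)-V_0\lesssim h^\alpha$.

Extend $\theta$ by zero for $t<0$, and convolve it with a nonnegative mollifier supported in $(0,w)$, where $w=h^{1+\alpha}$. The result $\theta_w$ is a smooth control with $\theta_w(0)=0$ and
\[
\|\theta_w-\theta\|_{L^1}\lesssim w/h=h^\alpha,\qquad\|\theta_w''\|_{L^2}^2\leqslant\|\theta_w''\|_\infty\|\theta_w''\|_{L^1}\lesssim w^{-3}h^{-1}.
\]
The corresponding $\Phi$ thus satisfies $J_0(\Phi)-V_0\lesssim h^\alpha$ and $\|\Phi\|_{H^2}^2\leqslant C_0h^{-4-3\alpha}$. Choose
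\[
h=\max\big\{\sigma^{1/(4\alpha+4)},\,(C_0\eta^{-2})^{1/(3\alpha+4)}\big\}.
\]
If $0<h\leqslant1$, then $\Phi$ is admissible and $\Pi\lesssim h^\alpha\lesssim\rho_\alpha$. If $h>1$, use $\Phi=0$. If $h=0$, then $\Pi=0$.
\end{proof}

\section{Chattering and the lower bounds}\label{sec:lower}

Let $b$ be the oriented pipe that leaves the exit $v_*$. Write $u=z_b$, $w=z_{\bar b}$ and $\theta_*=\theta_{v_*}$, and use the coordinates $s=t-y$ and $y$ on this pipe. For $y\leqslant\tau/4$, the functions $u,w$ vanish if $s<0$ and depend only on $\theta_*$ if $0\leqslant s\leqslant\tau/4$. The latter region lies in one cell.

Let $0<\varepsilon\leqslant\min\{1,\tau/16\}$ be a number to be fixed in Lemma \ref{lem:lq}. Put $I=[0,\varepsilon/2]$ and $W=[0,2\varepsilon]$. Choose a smooth $\bar\theta:[0,T]\to[0,1]$ that equals $0$ on $I$ and $1$ on $[\varepsilon,T]$. For any control define
\[
\Theta(s)=\int_0^{\min\{s,2\varepsilon\}}(\theta_*-\bar\theta)\,ds',\qquad\cD(\theta)=\int_W(1-\theta_*^2)\,ds+\int_W\Theta^2\,ds+\Theta(2\varepsilon)^2 .
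\]
This is a functional of Bolza's double-well type. It is positive for every control, since $\cD=0$ would force both $|\theta_*|=1$ and $\theta_*=0$ almost everywhere on $I$. Our aim is a target for which $J_0-V_0$ dominates $\cD$.

\subsection{Two expansions}

Call a control \emph{reduced} if all its components equal $1$, except for $\theta_*$ on $W$.

\begin{lemma}\label{lem:two}
For every cost with smooth integrands there is $\varphi\in C^\infty([0,\tau])$ with $\|\varphi\|_{C^1}\lesssim1$ such that, on reduced controls,
\[
\cJ(\theta)=\const+\int_W\varphi\,\theta_*\,ds+O(\cD(\theta)).
\]
\end{lemma}
\begin{proof}
By \eqref{L1} it suffices to treat step controls. Let $\phi_\pm\in\cC$ have the entry $\pm1$ in the coordinate describing $\theta_*$ on $(0,\tau)$, and $1$ in all others. Apply Proposition \ref{prop:exp} with
\[
\mu=\tfrac12(1+\bar\theta)\delta_{\phi_+}+\tfrac12(1-\bar\theta)\delta_{\phi_-},\qquad\tilde\mu=\delta_\xi .
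\]
Put $\be_0=\frac12(\be(\phi_+)-\be(\phi_-))$. The error formula for linear interpolation gives $\dot Y=\dot\Theta\,\be_0+O(1-\theta_*^2)$. Hence $Y=\Theta\,\be_0+O(\cD)$ and $N^2\lesssim\cD$. Up to $O(\cD)$, the right-hand side of \eqref{exp} equals
\[
\int_W\langle H,\be_0\rangle\dot\Theta\,ds+\frac12\int_W\langle K\be_0,\be_0\rangle\Theta\dot\Theta\,ds .
\]
The last integral is $O(\cD)$ after integration by parts. Take $\varphi=\langle H,\be_0\rangle$.
\end{proof}

Let $\Xi^0$ denote the quantity $\Xi$ for the linear system, that is, for \eqref{dev} with $\kappa=0$.

\begin{lemma}\label{lem:lq}
One can choose $\varepsilon$, a function $\omega\in C_c^\infty(0,\tau/4)$ and a function $\zeta\in C^\infty(\BR)$ vanishing on $[4\varepsilon,\infty)$ such that, on reduced controls,
\[
\cQ^0(\theta):=\iint\zeta(s)\,\omega(y)\,(\Xi^0)^2\,ds\,dy=\const+\int_W\varphi^0\theta_*\,ds+\mathcal R(\theta),
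\]
where $\varphi^0$ is smooth and $\frac12\cD\leqslant\mathcal R\lesssim\cD$.
\end{lemma}
\begin{proof}
We have $\Xi^0=-(1+M)u+(1-M)w$, and the linear system reads
\[
u_y=-a_+u+a_-w,\qquad2w_s-w_y=a_+u-a_-w,\qquad a_\pm=\beta M\pm\tfrac12(\beta M^2-\gamma),
\]
with $u=w+\theta_*$ at $y=0$. By Lemma \ref{lem:reg}, its response to $\theta_*\equiv1$ is smooth for $0\leqslant s,y\leqslant\tau/4$. Duhamel's principle gives
\[
\Xi^0(s,y)=\Xi_0(y)\theta_*(s)+(\Xi_1(\cdot,y)*\theta_*)(s),\qquad (f*g)(s)=\int_0^sf(s-s')g(s')\,ds'.
\]
Here $\Xi_0$ is the step response at $s=0+$, and $\Xi_1$ is the $s$-derivative of the step response.

At $s=0+$ the step response satisfies
\[
w=0,\qquad u=u_0:=\exp\Big(-\int_0^ya_+\Big),\qquad w_s=\tfrac12a_+u_0,\qquad(u_s/u_0)_y=\tfrac12a_+a_- .
\]
In particular $\Xi_0=-(1+M)u_0\neq0$. The steady equation gives $M_y=-M(\gamma+\beta M^2)$, so
\[
2\frac{d}{dy}\,\frac{\Xi_1(0,y)}{\Xi_0(y)}=a_+a_-+M(\gamma+\beta M^2)\frac{d}{dM}\Big(\frac{1-M}{1+M}\,a_+\Big).
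\]
The right-hand side is a rational function of $M$ that behaves like $-\frac54\beta^2M^4$ at infinity. It therefore has finitely many zeros. By Assumption \ref{ass:fric}, $M$ is a nonconstant solution of a scalar autonomous equation, and so it is strictly monotone. It follows that $\Xi_0^2$ and $\Xi_0\Xi_1(0,\cdot)$ are linearly independent on $(0,\tau/4)$. Choose $\omega$ with
\[
\int\omega\,\Xi_0^2\,dy=-1,\qquad k(0)=1,\quad\text{where }k(s)=\int\omega\,\Xi_0\,\Xi_1(s,\cdot)\,dy .
\]

Fix a smooth nonincreasing $\zeta_0$ with $\zeta_0\geqslant1$ and $\zeta_0'\leqslant-1$ on $[0,3]$, and $\zeta_0=0$ on $[4,\infty)$. Put $\zeta(s)=\zeta_0(s/\varepsilon)$. With integrals over $s>0$,
\[
\cQ^0=-\int\zeta\theta_*^2+2\int\zeta\theta_*\,(k*\theta_*)+\iint\zeta\omega\,(\Xi_1*\theta_*)^2 .
\]
Insert $\theta_*=\bar\theta+\dot\Theta$ in the last two terms. The terms linear in $\dot\Theta$ have a smooth density $\varphi^0$. Apart from a constant, what remains is
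\[
\mathcal R=\int_W\zeta(1-\theta_*^2)+2\int\zeta\dot\Theta\,(\Theta+k'*\Theta)+\iint\zeta\omega\,\big(\Xi_1(0,y)\Theta+\partial_s\Xi_1*\Theta\big)^2 .
\]
The middle term equals $-\int\zeta'\Theta^2-2\int\Theta\,(\zeta\cdot(k'*\Theta))'$. On $[0,4\varepsilon]$ we have $|\zeta|\lesssim1$, $|\zeta'|\lesssim1/\varepsilon$ and $\|k'*\Theta\|_{L^2}\lesssim\varepsilon\|\Theta\|_{L^2}$. Hence, uniformly in $\varepsilon$,
\[
\mathcal R=\int_W\zeta(1-\theta_*^2)-\int\zeta'\Theta^2+O\big(\|\Theta\|^2_{L^2(0,4\varepsilon)}\big).
\]
Since $\Theta$ is constant beyond $2\varepsilon$, we have $\|\Theta\|^2_{L^2(0,4\varepsilon)}\leqslant2\|\Theta\|^2_{L^2(0,3\varepsilon)}$. For small $\varepsilon$, the last two terms together are therefore at least
\[
\frac1{2\varepsilon}\|\Theta\|^2_{L^2(0,3\varepsilon)}=\frac1{2\varepsilon}\int_W\Theta^2+\frac12\Theta(2\varepsilon)^2 .
\]
Fix such an $\varepsilon$. Then $\mathcal R\geqslant\frac12\cD$, and the same formula gives $\mathcal R\lesssim\cD$.
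\end{proof}

\subsection{Construction of the target}

For small $h>0$ divide $[0,\varepsilon]$ at the multiples of $h$. Let $\theta^h$ be the reduced control for which $\theta_*^h=1$ on $[\varepsilon,T]$ and, on each subinterval, $\theta_*^h$ is first $1$ and then $-1$ with the same mean as $\bar\theta$. Then $\cD(\theta^h)\lesssim h^2$.

\begin{proposition}\label{prop:target}
There are a box $\BK$ and $\kappa_0>0$ such that, for $0<\kappa\leqslant\kappa_0$, all states lie in $\BK$ and some smooth target with values in the interior of $\BK$ satisfies
\begin{equation}\label{well}
J_0(\theta)-V_0\geqslant\kappa^2\cD(\theta)\quad\text{for all controls},\qquad J_0(\theta^h)-V_0\lesssim h^2 .
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1: terms that a target can produce.} For the target $\bv_d=\bv_\re-D_k^{-2}\mathbf l$ we have
\[
\kappa^{-2}J_0=\const+\cJ_1+\kappa^{-1}\sum_k\iint\mathbf l\cdot(\pi,\chi)\,dx\,dt,\qquad\cJ_1=\sum_bD_b^2\iint z_b^2 .
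\]
We test \eqref{dev} with smooth functions that vanish at $t=T$ and are supported within distance $\tau$ of a boundary vertex. This shows that smooth choices of $\mathbf l$ produce the following terms exactly.
\begin{itemize}
\item[(a)] The functional $\cQ=\iint\zeta\omega\,\Xi^2p_\re/p$, with $\mathbf l$ independent of $\kappa$. Test the second equation with $\zeta\omega p_\re/\beta$.
\item[(b)] The functional $\int f\theta_v\,dt$ at an exit, for smooth $f$ with $f(T)=0$, with $|\mathbf l|\lesssim\kappa\|f\|_{C^1}$. Test the first equation with $\kappa f(t)$ times a cutoff in space.
\item[(c)] The functional $-\int(T-t)\theta_v\,dt+\kappa\cJ_v$ at an entry, with $|\mathbf l|\lesssim\kappa$. Test the second equation with $\kappa(T-t)$ times a cutoff. The integrand of $\cJ_v$ is a fixed smooth multiple of $\Xi^2/p$.
\item[(d)] The zero functional, with $\mathbf l=(f_t,f_x)$ for any test function $f$ vanishing near the vertices.
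\end{itemize}

\emph{Step 2: choice of the functional.} Put
\[
\cP(\theta)=\sum_v\int_0^T(T-t)\,\vartheta_v(t)\,(1-\theta_v)\,dt\geqslant0 .
\]
Here $\vartheta_v=1$ for $v\neq v_*$, while $\vartheta_{v_*}\geqslant0$ is smooth, vanishes on $[0,\varepsilon]$ and equals $1$ on $[2\varepsilon,T]$. For positive numbers $R,\Lambda$ with $\kappa(R+\Lambda)\leqslant1$ let
\[
\cJ_*=\cJ_1+R(\cQ-\cQ^0)+\kappa\Lambda\sum_{\text{entries }v}\cJ_v .
\]
Let $z^0$ be the state of the linear system, and put $z^1=(z-z^0)/\kappa$. By \eqref{dev}, the pair $(z,z^1)$ solves a transport system with bounds uniform in $\kappa$. The functional $(\cQ-\cQ^0)/\kappa$ is a cost for it with uniformly smooth integrand. Hence Lemma \ref{lem:two} applies to $\cJ_*$. It yields a density $\varphi_*$ and an error of at most $C_*\cD$, with bounds independent of $R$, $\Lambda$ and $\kappa$.

Fix $R=2(C_*+1)$. Let $\varphi$ be a smooth function that equals $\varphi_*+R\varphi^0$ on $W$, vanishes on $[\tau,T]$, and is bounded in $C^1$ independently of $\Lambda$ and $\kappa$. Put $\cI=\cJ_*+R\cQ^0-\int\varphi\theta_*$. By Lemmas \ref{lem:two} and \ref{lem:lq} there is a number $\bar\cI$ such that
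\begin{equation}\label{red}
\cD\leqslant\cI-\bar\cI\lesssim\cD\qquad\text{on reduced controls}.
\end{equation}

For any control $\theta$, let $\theta^W$ be the reduced control with the same $\theta_*$ on $W$. By \eqref{L1},
\[
|\cI(\theta)-\cI(\theta^W)|\leqslant C_1\cP(\theta),
\]
with $C_1$ independent of $\Lambda$ and $\kappa$. Fix $\Lambda=C_1$. By (a)--(c), there is a smooth target with
\[
\kappa^{-2}J_0=\const+\cI+\Lambda\cP .
\]
For all controls, $\cI(\theta)+\Lambda\cP(\theta)\geqslant\cI(\theta^W)\geqslant\bar\cI+\cD(\theta)$. On the other hand, $\cP(\theta^h)=0$ and $\cI(\theta^h)-\bar\cI\lesssim h^2$ by \eqref{red}. Letting $h\to0$ identifies $V_0$ and proves \eqref{well}.

\emph{Step 3: the box.} The target is the sum of $\bv_\re$, a term from (a) that does not depend on $\kappa$, and a term of size $O(\kappa)$. Use (d) with $f=C_2(T-t)\omega_1(y)$, where $0\leqslant\omega_1\in C_c^\infty(0,\tau)$ equals $1$ on the support of $\omega$. This changes $J_0$ only by a constant. For large $C_2$, the part of the target that is independent of $\kappa$ has pressure at least $p_\re$. Choose a box containing this part in its interior, and then choose $\kappa_0$ small.
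\end{proof}

\subsection{The scaling laws}

From now on $\kappa$ is fixed. An \emph{$h$-interval} is an interval $[ih,(i+1)h]\subset I$ with $i\in\BZ$.

\begin{lemma}\label{lem:zero}
Let $\theta$ be an $H^2$ control with $\cD(\theta)\leqslant\delta$. Suppose that $\theta_*$ has a zero in each of $n$ distinct $h$-intervals, and that $8\delta\leqslant nh$. Then $\|\theta_*''\|_{L^2}^2\gtrsim n^4\delta^{-3}$.
\end{lemma}
\begin{proof}
In each of these intervals choose a subinterval of length $l=8\delta/n$ that contains a zero. On at least half of them, $\int(1-\theta_*^2)\leqslant l/4$. It suffices to show that $\int|\theta_*''|^2\gtrsim l^{-3}$ on each such subinterval.

By scaling we may take $l=1$. If the bound failed, compactness would give an affine function $f$ on $[0,1]$ with a zero, with $|f|\leqslant1$ and with $\int f^2\geqslant3/4$. But the first two properties imply $\int f^2\leqslant1/3$.
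\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Take the target of Proposition \ref{prop:target}. Assertion (i) follows from \eqref{well} and $\cD>0$. The upper bound in (ii) is Theorem \ref{thm:upper}.

Let $\theta$ be an $H^2$ control with $\cD(\theta)\leqslant\delta$, and put $h=C_3\sqrt\delta$. Recall that $\dot\Theta=\theta_*$ on $I$. Consider an $h$-interval on which $\theta_*$ does not change sign and $\int(1-\theta_*^2)\leqslant h/8$. For $s$ in its first half we have $|\Theta(s+h/2)-\Theta(s)|\geqslant h/4$. Hence $\int\Theta^2\geqslant h^3/64$ on this interval. The number of $h$-intervals without a sign change is therefore at most
\[
\frac{8\delta}h+\frac{64\delta}{h^3}=\frac{8\delta+64C_3^{-2}}h .
\]
Fix $C_3$ large and then $\delta_0$ small. For $\delta\leqslant\delta_0$, at least half of the $h$-intervals contain a sign change. Together with Lemma \ref{lem:zero}, this shows that
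\begin{equation}\label{count}
\theta_*\text{ changes sign at least }c\,\delta^{-1/2}\text{ times in }I,\qquad\|\Phi\|_{H^2}^2\gtrsim\delta^{-5}.
\end{equation}

Let $\Phi$ be admissible for \eqref{P} and put $\delta=\cD(\theta)$. If $\delta>\delta_0$, then $J_0(\Phi)-V_0\gtrsim1\gtrsim\rho_2$. Otherwise \eqref{count} gives $\delta\gtrsim\eta^{-2/5}$, and
\[
J_0(\Phi)+\tfrac\sigma2\|\Phi\|_{H^2}^2-V_0\gtrsim\delta+\sigma\delta^{-5}\gtrsim\sigma^{1/6}+\eta^{-2/5}.
\]
This proves (ii). An optimal control satisfies $\kappa^2\cD\leqslant\Pi\lesssim\rho_2$. Assertion (iii) now follows from the definition of $\cD$ and from \eqref{count}, with $\delta$ a fixed multiple of $\rho_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:holder}]
We may assume $\rho_\alpha>0$. Choose a smooth $\omega_2\geqslant0$, not identically zero, with support in the interior of $I\times[0,\tau/4]$. Put
\[
\cL_h(\theta)=\iint\omega_2(s,y)\sin(2\pi s/h)\,u\,ds\,dy .
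\]
To the target of Proposition \ref{prop:target} add a suitable constant vector times $h^\alpha\omega_2\sin(2\pi s/h)$. Up to a constant, the tracking term becomes $J_0^h=J_0-h^\alpha\cL_h$. For small $h$ these targets lie in the interior of $\BK$ and are uniformly bounded in $C^\alpha$.

For a step control, $u=Z_b(s,s+2y,\xi(s))$. On the support of $\omega_2$, the field $Z_b$ depends on $\phi$ only through the coordinate describing $\theta_*$ on $(0,\tau)$. Its derivative in that coordinate solves a scalar linear homogeneous equation along the ray with initial value $1$, and so it is bounded below by a positive constant. By Lemma \ref{lem:reg}, $Z_b$ is Lipschitz there. On each $h$-interval we have $\theta_*^h=\operatorname{sign}\sin(2\pi s/h)$. Hence there is $c_1>0$ with $\cL_h(\theta^h)\geqslant4c_1$ for small $h$. Since $\alpha<2$, \eqref{well} gives
\begin{equation}\label{gain}
\inf J_0^h\leqslant V_0-2c_1h^\alpha\qquad\text{for small }h .
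\end{equation}

The same representation gives $|u(s,y)-u(s',y)|\lesssim|s-s'|+|\theta_*(s)-\theta_*(s')|$. This extends to continuous controls by uniform approximation. On an $h$-interval without a zero of $\theta_*$ we have
\[
|\theta_*(s)-\theta_*(s')|\leqslant(1-\theta_*(s)^2)+(1-\theta_*(s')^2).
\]
The sine has mean zero, so such an interval contributes $O\big(h^2+\int(1-\theta_*^2)\big)$ to $\cL_h$. Any other $h$-interval contributes $O(h)$. If $n$ of the $h$-intervals contain a zero, then
\begin{equation}\label{Lh}
|\cL_h(\theta)|\lesssim nh+h+\cD(\theta).
\end{equation}

Now suppose that an $H^2$ control satisfies $J_0^h(\theta)\leqslant\inf J_0^h+c_1h^\alpha$. By \eqref{well} and \eqref{gain},
\[
\kappa^2\cD(\theta)+c_1h^\alpha\leqslant h^\alpha\cL_h(\theta)\lesssim h^\alpha .
\]
Thus $\cD\lesssim h^\alpha$ and $\cL_h\geqslant c_1$. For small $h$, \eqref{Lh} gives $n\gtrsim1/h$, and Lemma \ref{lem:zero} gives $\|\Phi\|_{H^2}^2\geqslant c_2h^{-4-3\alpha}$. Consequently, the perturbed target satisfies
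\[
\Pi\geqslant\min\big\{c_1h^\alpha,\ \tfrac12c_2\sigma h^{-4-3\alpha}\big\},\qquad\text{and}\qquad\Pi\geqslant c_1h^\alpha\quad\text{if }\eta^2<c_2h^{-4-3\alpha}.
\]
Take $h=c_3\rho_\alpha^{1/\alpha}$ with a small fixed $c_3>0$. If the $\sigma$-term is the larger one in $\rho_\alpha$, then $\sigma\gtrsim h^{4\alpha+4}$ and we use the first bound. Otherwise the second bound applies. In both cases $\Pi\gtrsim\rho_\alpha$.
\end{proof}

\end{document}
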